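# Multicategory Support Vector Machines, the Sum-to-Zero Constraint, and Learning *k* Classes at the Price of Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multicategory Support Vector Machine (MSVM) of Lee, Lin and Wahba fits $k$ functions that sum to zero. If each ranges over a space of dimension $D$, there are $(k-1)D$ free parameters. We ask whether the MSVM overfits like a method of that size, and show that it does not. With equal misclassification costs, the error rate of a natural randomized rule exceeds the training hinge loss by at most a term of order $\sqrt{D/n}$, for every distribution and every $k$. This order is optimal already for two classes. When the training loss vanishes, the usual arg max rule has error of order $D\log(n/D)/n$. With arbitrary costs the order is $\sqrt{D\log(nk)/n}$, and the factor $\log k$ is necessary. The sum-to-zero constraint is responsible for these bounds. The Weston–Watkins machine does not share them: for $D\ll n\ll kD$ there are problems on which the error of the MSVM tends to zero while that of the optimally tuned Weston–Watkins machine tends to one.

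*Key words:* Cauchy projection, misclassification cost, oracle inequality, Rademacher complexity, sample complexity

## 1 INTRODUCTION

The Support Vector Machine has several extensions to $k>2$ classes. The one proposed by Lee, Lin and Wahba (2003) is distinguished by the fact that its population minimizer is the code of the Bayes rule, for any cost matrix. This property rests on the requirement that the $k$ fitted functions sum to zero. Its consequences at the population level have been studied by Zhang (2004), Tewari and Bartlett (2007), and Ávila Pires, Ghavamzadeh and Szepesvári (2013). This paper concerns what the constraint does in a finite sample. It removes only $D$ of the $kD$ parameters, so one would expect it to do very little. Does the MSVM then need $k$ times as many observations as a binary SVM before its training loss can be trusted?

Existing theory suggests that it does. The rules $\arg\max_j f_j$ have Natarajan dimension of order $kD$, so their training and test errors can differ by order $\sqrt{kD/n}$. See Daniely, Sabato and Shalev-Shwartz (2012), and Liu and Li (2026) for the exact dimension in the homogeneous case. Vector contraction inequalities (Maurer 2016, Foster and Rakhlin 2019), applied to $k$ copies of a function class, also cost at least a factor $\sqrt k$. Zhang (2004) and Lei, Doğan, Zhou and Kloft (2019) gave bounds with little or no explicit dependence on $k$. These involve the norm of the fit, which depends on the scale of the covariates and itself grows with the number of classes being separated. We know of no bound for the MSVM in terms of dimension that improves on the order $\sqrt{kD/n}$.

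We show that with equal costs the factor $k$ can be removed entirely, and that with arbitrary costs it can be replaced by a logarithm. Nothing is assumed about the distribution, the margin or the norm of the fit. The reason is that, under the constraint, the sum of the $k$ hinge terms is an $\ell_1$ norm, and an $\ell_1$ norm can be read off from one random linear combination of the $k$ functions. That combination lies in the original space of dimension $D$.

Several of the tools are borrowed. Cauchy projections for $\ell_1$ norms are from Indyk (2006), and their signs were studied by Li, Samorodnitsky and Hopcroft (2013). Averaging over dichotomies is the output code argument of Dietterich and Bakiri (1995) and Guruswami and Sahai (1999). One step for unequal costs adapts the treatment of subspaces of $L_1$ in Talagrand (1990) and Cohen and Peng (2015). The randomized rule was used for contextual bandits by Foster and Krishnamurthy (2018).

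Section 2 sets up the problem, and Section 3 recalls what is known for two classes. Section 4 contains the main results, first for equal and then for unequal costs. Section 5 compares the MSVM with the machine of Weston and Watkins (1999). Section 6 discusses limitations, and the proofs are in the appendices.

## 2 CLASSIFICATION PROBLEM AND THE MULTICATEGORY HINGE LOSS

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, with $n\ge2$, be independent copies of $(X,Y)$, where $Y\in\{1,\dots,k\}$. Assigning class $j$ to an example from class $y$ costs $l_{yj}\in[0,1]$, with $l_{yy}=0$. In the *standard case* $l_{yj}=I(y\ne j)$. Any other matrix gives a *nonstandard case*; after rescaling, this includes the correction for sampling bias in Lee et al. (2003). We write $R$ for the expected cost of a rule, $R_n$ for its average cost on the training set, and $R^*$ for the Bayes risk. The letter $c$ denotes positive absolute constants.

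Let $\mathcal F$ be a linear space of measurable functions that has dimension $D$ and contains the constants. For the linear kernel on $\mathbb R^d$, $D=d+1$. Let $\mathcal F_0^k$ be the set of $\mathbf f=(f_1,\dots,f_k)\in\mathcal F^k$ with $\sum_jf_j=0$. It is convenient to put

$$u_j=\frac{(k-1)f_j+1}{k},\qquad s=\sum_{j=1}^k(u_j)_+ .$$

This sends the class codes of Lee et al., which have entries $1$ and $-1/(k-1)$, to the unit vectors. The constraint becomes $\sum_ju_j=1$, and it implies

$$s\ge1,\qquad 1+\sum_{j=1}^k|u_j|=2s. \tag{1}$$

Up to the factor $(k-1)/k$, which can be absorbed in the tuning parameter, the MSVM loss is

$$g(y,\mathbf f(\mathbf x))=\sum_{j=1}^k l_{yj}\,(u_j(\mathbf x))_+ .$$

Denote its expectation by $G(\mathbf f)$ and its training average by $G_n(\mathbf f)$. The MSVM solution $\hat{\mathbf f}$ minimizes $G_n+J_\lambda$ over $\mathcal F_0^k$. Here $f_j=b_j+h_j$, with $h_j$ in a reproducing kernel Hilbert space $H_K$, and $J_\lambda(\mathbf f)=(\lambda/2)\sum_j\|h_j\|^2$.

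Two rules are attached to $\mathbf f$. The first is the usual $\phi_{\mathbf f}=\arg\max_jf_j$. The second, $\rho_{\mathbf f}$, predicts class $j$ with probability

$$\rho_j(\mathbf x)=(u_j(\mathbf x))_+/s(\mathbf x).$$

The two agree wherever $\mathbf f$ is a class code. Since $s\ge1$,

$$R_n(\rho_{\mathbf f})\le G_n(\mathbf f),\qquad R^*\le R(\rho_{\mathbf f})\le G(\mathbf f).$$

Moreover $G=R^*$ at the code of the Bayes rule. We measure overfitting by

$$\Delta_n=\sup_{\mathbf f\in\mathcal F_0^k}|R(\rho_{\mathbf f})-R_n(\rho_{\mathbf f})| .$$

Every fit, however it was tuned, satisfies $R(\rho_{\mathbf f})\le G_n(\mathbf f)+\Delta_n$. For fixed $\lambda$ we also have $G_n(\hat{\mathbf f})\le G_n(\mathbf f)+J_\lambda(\mathbf f)$ for every $\mathbf f$, and therefore

$$E\,R(\rho_{\hat{\mathbf f}})-R^*\le\inf_{\mathbf f\in\mathcal F_0^k}\{G(\mathbf f)-R^*+J_\lambda(\mathbf f)\}+E\Delta_n. \tag{2}$$

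By the bounded differences inequality, $\Delta_n\le E\Delta_n+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$. So it suffices to study $E\Delta_n$.

## 3 BOUNDS FOR TWO CLASSES

We recall three classical facts. Put $\operatorname{sign}(0)=-1$. The binary rules $\operatorname{sign}(q)$, $q\in\mathcal F$, have Vapnik–Chervonenkis dimension at most $D$. Hence, for independent random signs $\varepsilon_i$ and any inputs,

$$E\sup_{q\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\varepsilon_i\operatorname{sign}q(\mathbf x_i)\Big|\le c\sqrt{D/n}. \tag{3}$$

Next let $e(q)$ and $e_n(q)$ be the true and training error rates of $\operatorname{sign}(q)$ in any binary problem, and let $n\ge D$. With probability at least $1-\delta$, all $q\in\mathcal F$ satisfy

$$e(q)-e_n(q)\le2\sqrt{e(q)\{D\log(2en/D)+\log(4/\delta)\}/n}.$$

Using $2\sqrt{ab}\le a/2+2b$ and integrating over $\delta$ gives

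$$E\sup_{q\in\mathcal F}\{e(q)-2e_n(q)\}\le c\,\frac{D\log(2en/D)}n. \tag{4}$$

See Boucheron, Bousquet and Lugosi (2005, Sections 3 and 5) for these inequalities.

Finally, on an input space of $N$ points with $2\le N\le n$, every binary classification method, randomized or not, has a distribution for which

$$E\,R-R^*\ge c\sqrt{N/n}. \tag{5}$$

See Devroye and Lugosi (1995).

## 4 BOUNDS FOR MULTICATEGORY SUPPORT VECTOR MACHINES

We first show that (3) and (4) carry over to the standard MSVM with only a change of constants. We then treat general costs, and finally kernels of infinite rank.

### 4.1 Standard Case

**Theorem 1.** *In the standard case, for every $k$ and every distribution,*

$$E\Delta_n\le40\,E\sup_{q\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\varepsilon_i\operatorname{sign}q(\mathbf x_i)\Big|\le c\sqrt{D/n}.$$

The proofs for this section are in Appendix A. The middle term is the complexity of the two-class problem on the same inputs. Thus the estimation error in (2) is bounded independently of the number of classes, and the approximation error has coefficient one. Lemma 2 below shows that no method can satisfy (2) with a remainder of smaller order.

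An elementary comparison passes the result to the arg max rule, again without introducing $k$. Let $p_j(\mathbf x)=P(Y=j\mid X=\mathbf x)$.

**Lemma 1.** *In the standard case, put $\mathcal E=R(\rho_{\mathbf f})-R^*$. Then $R(\phi_{\mathbf f})-R^*\le\sqrt{2\mathcal E}$. If $\max_jp_j(X)\ge\eta>0$ almost surely, then also $R(\phi_{\mathbf f})-R^*\le2\mathcal E/\eta$.*

In nearly separable problems the arg max rule has a faster rate. For any set $S$ of classes, the function $\sum_{j\in S}u_j$ belongs to $\mathcal F$. If the training loss is zero, this function separates the classes in $S$ from the others. One MSVM fit therefore solves all $2^{k-1}-1$ binary problems obtained by merging classes, and (4) applies to each.

**Theorem 2.** *In the standard case, for every $k$, every distribution and $n\ge D$,*

$$E\sup_{\mathbf f\in\mathcal F_0^k}\{R(\phi_{\mathbf f})-8G_n(\mathbf f)\}\le c\,\frac{D\log(2en/D)}n .$$

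### 4.2 Nonstandard Case

With equal costs, the cost of $\rho_{\mathbf f}$ at an example involves only the coordinate $\rho_y$. With general costs all $k$ coordinates contribute, and a different argument is needed. The dependence on $k$ turns out to be logarithmic.

**Theorem 3.** *For every cost matrix with entries in $[0,1]$ and every distribution,*

$$E\Delta_n\le c\sqrt{\frac{D\log(nk)}n}.$$

The bound is informative even when there are far more classes than observations. The next lemma shows that the factor $\log k$ is needed.

**Lemma 2.** *Let $\mathcal F$ consist of all functions on $D\ge2$ points, so that $\min_{\mathcal F_0^k}G=R^*$ for every distribution.*

*(a) In the standard case with $n\ge D$, every method has expected excess risk at least $c\sqrt{D/n}$ for some distribution.*

*(b) For $k\ge8$ there is a cost matrix such that, for $n\ge D\log_2k$, every method has expected excess risk at least $c\sqrt{D\log k/n}$ for some distribution.*

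So the remainder given by Theorem 1 is optimal up to a constant. The one given by Theorem 3 is optimal up to the factor $\sqrt{\log(nk)/\log k}$, which is bounded when $k$ is at least a fixed power of $n$.

Randomization matters for general costs. Suppose a row of the cost matrix has a single nonzero entry, equal to one, and $\mathbf f$ is near zero. Then the hinge loss is near $1/k$, while the arg max rule may incur cost one.

### 4.3 Kernels of Infinite Rank

Let $r_n(D)$ denote the final bound of Theorem 1 in the standard case, and that of Theorem 3 otherwise.

**Corollary 1.** *Let $\hat{\mathbf f}$ be the MSVM solution for a separable space $H_K$ with a measurable kernel. Let $\Pi$ be the orthogonal projection onto any subspace of $H_K$ of dimension less than $D$, and put $\tau=E\|(I-\Pi)K(X,\cdot)\|^2$. Then*

$$E\,R(\rho_{\hat{\mathbf f}})\le\inf_{\mathbf f}\{G(\mathbf f)+J_\lambda(\mathbf f)\}+r_n(D)+3\sqrt{2k\tau/\lambda},$$

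*where the infimum is over the sum-to-zero tuples with components $b_j+h_j$, $h_j\in H_K$.*

Consider the Gaussian kernel of width $\sigma$ on $\mathbb R^d$, with $\|X\|\le a$. The functions $\mathbf x^\nu\exp(-\|\mathbf x\|^2/2\sigma^2)$ form an orthogonal basis of $H_K$ (Steinwart, Hush and Scovel 2006). Keeping those with $|\nu|<m$ allows $D=m^d+1$, and gives $\tau\le(a/\sigma)^{2m}/m!$. For $\lambda\le1$, take $m$ of order $\log(nk/\lambda)$. The whole remainder is then

$$O\Big(\sqrt{\log^{d+1}(nk/\lambda)\,/\,n}\Big)$$

for all cost matrices, with a constant depending only on $d$ and $a/\sigma$.

## 5 COMPARISON WITH THE ALTERNATIVE EXTENSION

The main competitor considered by Lee et al. is the machine of Weston and Watkins (1999), which minimizes

$$\frac1n\sum_{i=1}^n\sum_{j\ne y_i}(f_j(\mathbf x_i)-f_{y_i}(\mathbf x_i)+2)_++J_\lambda(\mathbf f) \tag{6}$$

and uses the arg max rule. They showed that it can miss the Bayes rule when no class dominates. We show that the two methods also differ in sample complexity, on noise-free problems where that difficulty does not arise.

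Let $Y$ be uniform on $\{1,\dots,k\}$, and let $T$ be independent of $Y$ and uniform on $[0,2\pi)$. With $\mathbf e_y$ the $y$th unit vector in $\mathbb R^k$, put

$$X=(\epsilon\,\mathbf e_Y,\ \cos T,\sin T,\dots,\cos mT,\sin mT)\in\mathbb R^d,\qquad d=k+2m.$$

The first $k$ covariates are faint but determine the class. The rest are irrelevant. Both machines use the linear kernel.

**Theorem 4.** *Suppose $d<n\le km/2$.*

*(a) For every $\epsilon>0$ and all sufficiently small $\lambda$, the MSVM satisfies*

$$E\,R(\phi_{\hat{\mathbf f}})\le c\,d\log(2en/d)/n .$$

*(b) Let $A_\epsilon$ be the supremum, over all $\lambda>0$ and all minimizers of (6), of the probability of classifying a new example correctly. Then*

$$\limsup_{\epsilon\to0}E A_\epsilon\le\frac1k+\Big(\frac{4n}{km}\Big)^{1/3}+2ke^{-n/(8k)} .$$

The proof is in Appendix B. Let $k\to\infty$ with $m\ge k\log k$, $n/d\to\infty$ and $n/(kd)\to0$, and take $\epsilon$ small enough at each stage. The error of the MSVM then tends to zero. The error of the Weston–Watkins machine tends to one, even if its $\lambda$ is chosen with knowledge of the distribution. The two methods use the same functions, penalty and decision rule. The loss (6) can be driven to zero with the irrelevant covariates alone, whereas the MSVM loss cannot.

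The example also shows that Theorem 1 needs the constraint. Appendix B constructs nonnegative trigonometric polynomials $Q_j$ that vanish exactly at the training points of class $j$. For large $a$, the unconstrained functions $u_j=1-aQ_j$ have zero loss $g$ and classify the training set perfectly. They depend only on $T$, so any rule based on them has error $1-1/k$.

## 6 CONCLUDING REMARKS

The sum-to-zero constraint was introduced so that the MSVM would target the Bayes rule. We have shown that it also reduces the effective size of the model from $kD$ to $D$ for equal costs, and to at most $D\log(nk)$ for general costs.

These results concern estimation error. The approximation error in (2) may be large even when some arg max rule in the model is accurate, and Doğan, Glasmachers and Igel (2016) observed that the MSVM can perform poorly in feature spaces of low dimension. Indeed, zero loss in the standard case requires $D$ to be at least the number of observed classes, because a set with one point from each class is then shattered. Theorem 4 is a worst-case comparison and does not rank the methods on typical data.

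We have not determined whether $\log n$ can be removed from Theorem 3, or whether the square root in Lemma 1 is ever incurred by the fitted MSVM.

## APPENDIX A: PROOFS

We use the following standard facts; see Ledoux and Talagrand (1991) and Vershynin (2018). Let $\gamma$ be a standard normal vector in $\mathbb R^n$.

* **Symmetrization.** The expected uniform deviation of sample averages from their means, over a bounded class of functions $r$, is at most $(2/n)E\sup_r|\sum_i\varepsilon_ir(\mathbf x_i,y_i)|$. The $\varepsilon_i$ may be replaced by $\gamma_i$ at the cost of a factor $\sqrt{\pi/2}$.
* **Contraction.** If $\psi$ is $L$-Lipschitz and $\psi(0)=0$, then $E\sup_v|\sum_i\varepsilon_i\psi(v_i)|\le2L\,E\sup_v|\sum_i\varepsilon_iv_i|$.
* **Gaussian comparison.** If each $\psi_i$ is 1-Lipschitz, the Sudakov–Fernique inequality gives $E\sup_v\sum_i\gamma_i\psi_i(v_i)\le E\sup_v\sum_i\gamma_iv_i$.
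* **Maximal inequality.** If $Z_1,\dots,Z_N$ are 1-Lipschitz functions of $\gamma$, then $E\max_aZ_a\le\max_aEZ_a+\sqrt{2\log N}$.

Recall also that if the $\xi_j$ are independent standard Cauchy variables, then $\sum_ja_j\xi_j$ has the law of $(\sum_j|a_j|)\xi_1$.

**Proof of Theorem 1.** Let $\xi_0,\dots,\xi_k$ be independent standard Cauchy variables, independent of everything else. For $\mathbf f\in\mathcal F_0^k$ define

$$q_\xi=\xi_0+\sum_{j=1}^k\xi_ju_j\in\mathcal F,\qquad m_{\mathbf f}(\mathbf x,y)=E_\xi[\operatorname{sign}(\xi_y)\operatorname{sign}q_\xi(\mathbf x)].$$

Fix $(\mathbf x,y)$. By (1),

$$q_\xi(\mathbf x)=u_y\xi_y+(2s-|u_y|)\xi',$$

where $\xi'$ is standard Cauchy and independent of $\xi_y$, and $2s-|u_y|\ge1$. When the first term is the larger in absolute value, the product of signs in $m_{\mathbf f}$ equals $\operatorname{sign}(u_y)$. Otherwise it equals $\operatorname{sign}(\xi_y)\operatorname{sign}(\xi')$, which contributes zero by symmetry. Hence

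$$m_{\mathbf f}=\operatorname{sign}(u_y)\,\Lambda\Big(\frac{|u_y|}{2s-|u_y|}\Big),\qquad \Lambda(t)=P(|\xi'|<t|\xi_y|)=\frac2\pi E\arctan(t|\xi_y|).$$

It follows that $(m_{\mathbf f})_+=\Phi(\rho_y)$, where $\Phi(p)=\Lambda(p/(2-p))$ for $p\in[0,1]$. For $0<t\le1$,

$$\Lambda'(t)=\frac2\pi E\frac{|\xi_y|}{1+t^2\xi_y^2}\ge\frac4{\pi^2}\int_0^\infty\frac{z\,dz}{(1+z^2)^2}=\frac2{\pi^2}.$$

The derivative of $p/(2-p)$ is at least $1/2$, so $\Phi'\ge1/\pi^2>1/10$. Also $\Phi(0)=0$ and $\Phi(1)=1/2$. Therefore

$$\rho_y(\mathbf x)=\psi(m_{\mathbf f}(\mathbf x,y)),\qquad \psi(z)=\Phi^{-1}(\min\{z_+,1/2\}),$$

and $\psi$ is 10-Lipschitz with $\psi(0)=0$.

The cost of $\rho_{\mathbf f}$ at $(\mathbf x,y)$ is $1-\rho_y(\mathbf x)$. Symmetrization, contraction and Jensen's inequality give

$$E\Delta_n\le\frac{40}nE\sup_{\mathbf f}\Big|\sum_i\varepsilon_im_{\mathbf f}(\mathbf x_i,y_i)\Big|
\le\frac{40}nE\sup_{q\in\mathcal F}\Big|\sum_i\varepsilon_i\operatorname{sign}(\xi_{y_i})\operatorname{sign}q(\mathbf x_i)\Big|.$$

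Given the sample and $\xi$, the variables $\varepsilon_i\operatorname{sign}(\xi_{y_i})$ are again independent random signs. This proves the first inequality, and the second is (3). □

**Proof of Lemma 1.** Fix $\mathbf x$. Let $j=\phi_{\mathbf f}(\mathbf x)$, $p^*=\max_lp_l$ and $a=p^*-p_j$. The conditional excess risk of $\rho_{\mathbf f}$ is

$$b=\sum_l\rho_l(p^*-p_l)\ge\rho_ja .$$

Since $j$ also maximizes $\rho_l$, we have $p^*=b+\sum_l\rho_lp_l\le b+\rho_j$. Thus

$$a^2\le p^*a\le ab+\rho_ja\le2b.$$

Taking expectations, and using Jensen's inequality for the first claim, proves both claims. □

**Proof of Theorem 2.** For $S\subset\{1,\dots,k\}$ put $u_S=\sum_{j\in S}u_j$. Say that $S$ *fails* at $(\mathbf x,y)$ if $I(u_S(\mathbf x)>1/2)\ne I(y\in S)$. Let $F(\mathbf x,y)$ be the fraction of the $2^k$ sets that fail. We claim that

$$\tfrac14I(\phi_{\mathbf f}(\mathbf x)\ne y)\le F(\mathbf x,y)\le g(y,\mathbf f(\mathbf x)). \tag{7}$$

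Suppose $\phi_{\mathbf f}(\mathbf x)=j\ne y$, so that $u_j\ge u_y$. Let $A$ contain neither $j$ nor $y$. The inequalities $u_A+u_y>1/2$ and $u_A+u_j\le1/2$ cannot both hold, so one of $A\cup\{y\}$ and $A\cup\{j\}$ fails. There are $2^{k-2}$ such sets $A$, which gives the lower bound.

For the upper bound, let $S'$ be whichever of $S$ and its complement omits $y$. If $S$ fails, then $u_{S'}\ge1/2$, because $\sum_ju_j=1$. The indicator of failure is therefore at most $2\sum_{j\in S'}(u_j)_+$. Each $j\ne y$ belongs to $S'$ for half of the sets $S$, and (7) follows.

Let $\Gamma_S$ be the supremum in (4) for the binary problem of deciding whether $Y\in S$. Since $u_S-1/2\in\mathcal F$, (7) gives, for every $\mathbf f$,

$$R(\phi_{\mathbf f})\le8G_n(\mathbf f)+4\cdot2^{-k}\sum_S\Gamma_S .$$

Now apply (4) to each $\Gamma_S$. □

**Proof of Theorem 3.** Fix the sample and put $L_{ij}=l_{y_ij}$. By symmetrization it suffices to prove

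$$E_\gamma\sup_{\mathbf f}\Big|\sum_{i,j}\gamma_iL_{ij}\rho_j(\mathbf x_i)\Big|\le c\sqrt{nD\log(nk)}. \tag{8}$$

For an $n\times k$ matrix $U$ define

$$\|U\|_\circ=\Big\{\sum_i\Big(\sum_j|U_{ij}|\Big)^2\Big\}^{1/2},\qquad W(U)=\sum_{i,j}\gamma_iL_{ij}(U_{ij})_+ .$$

For a subspace $V\subset\mathbb R^n$, let $\Psi(V)\ge0$ be the supremum of $W(U)$ over matrices with all columns in $V$ and $\|U\|_\circ\le1$. By the Cauchy–Schwarz inequality, $\Psi(V)$ is 1-Lipschitz in $\gamma$, and

$$|W(U)-W(U')|\le\|\gamma\|\,\|U-U'\|_\circ. \tag{9}$$

*Step 1: a fixed subspace.* Suppose $1\le\dim V\le D$. Let $H$ be the orthogonal projection onto $V$, and put $N(v)=\sum_i\sqrt{H_{ii}}\,|v_i|$. For $v\in V$ we have $|v_i|\le\sqrt{H_{ii}}\|v\|$. Hence $\|v\|^2\le N(v)\|v\|$, that is, $\|v\|\le N(v)$. The nonnegative variables

$$Z_j=\sup\Big\{\sum_i\gamma_iL_{ij}(v_i)_+:\ v\in V,\ N(v)\le1\Big\}$$

are therefore 1-Lipschitz in $\gamma$. By Gaussian comparison and the identity $\gamma\cdot v=(H\gamma)\cdot v$,

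$$EZ_j\le E\max_{i:H_{ii}>0}\frac{|(H\gamma)_i|}{\sqrt{H_{ii}}}\le\sqrt{2\log(2n)},$$

since $(H\gamma)_i$ has variance $H_{ii}$. If the columns of $U$ lie in $V$, positive homogeneity and $\sum_iH_{ii}\le D$ give

$$W(U)\le\sum_jZ_jN(U_{\cdot j})\le(\max_jZ_j)\sum_i\sqrt{H_{ii}}\sum_j|U_{ij}|\le\sqrt D\,\|U\|_\circ\max_jZ_j .$$

By the maximal inequality,

$$E\Psi(V)\le\sqrt D\big(\sqrt{2\log(2n)}+\sqrt{2\log k}\big). \tag{10}$$

*Step 2: a family of reweighted subspaces.* Let $V_0=\{(q(\mathbf x_i))_{i\le n}:q\in\mathcal F\}$, of dimension $r\le\min(D,n)$. Consider triples $\mathbf q=(q^1,q^2,q^3)\in V_0^3$ for which every $M_i=\max_t|q_i^t|$ is positive, and put

$$V_{\mathbf q}=\{(v_i/M_i)_{i\le n}:v\in V_0\}.$$

In a basis matrix of $V_{\mathbf q}$, choose a set $B$ of $r$ rows with the largest absolute determinant. By Cramer's rule, $V_{\mathbf q}$ is the column space of a matrix $A=(A_{ib})_{i\le n,\,b\in B}$ with $|A_{ib}|\le1$, whose rows in $B$ form the identity. Explicitly,

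$$A_{ib}=a_{ib}M_b/M_i,$$

where the $a_{ib}$ are defined by $v_i=\sum_{b\in B}a_{ib}v_b$ on $V_0$ and depend only on $B$. Call $B$, together with the integers $\lfloor n^2|A_{ib}|\rfloor$, the *type* of $\mathbf q$.

Given $B$, the type is determined by the signs, in $\{-,0,+\}$, of the linear forms

$$n^2a_{ib}q_b^t\pm\nu q_i^{t'},\qquad i\le n,\quad b\in B,\quad t,t'\le3,\quad \nu=1,\dots,n^2 .$$

Indeed, these signs decide whether $n^2|a_{ib}|M_b\ge\nu M_i$. There are at most $18n^4$ forms, on a space of dimension $3r$. In general $N$ linear forms on $\mathbb R^p$ have at most $(2N+1)^p$ sign patterns. This follows by induction, because a new hyperplane divides each cell that it meets into at most three. So the number of types is at most

$$n^r(36n^4+1)^{3r}\le n^{29D}.$$

Choose one representative of each type, without reference to $\gamma$. Let $\mathbf q'$, with matrix $A'$, represent the type of $\mathbf q$. The signs of the entries of $A$ and $A'$ are fixed by $B$, so $|A_{ib}-A'_{ib}|\le n^{-2}$.

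Suppose $U$ has columns in $V_{\mathbf q}$ and $\|U\|_\circ\le1$. Then $U=AU_B$, where $U_B$ consists of the rows in $B$. The matrix $U'=A'U_B$ has columns in $V_{\mathbf q'}$. Each row of $U-U'$ has $\ell_1$ norm at most $n^{-2}\sqrt r$, so $\|U-U'\|_\circ\le1/n$. By (9), every $\mathbf q$ satisfies

$$\Psi(V_{\mathbf q})\le\Theta(\gamma):=2\max_{\mathbf q'}\Psi(V_{\mathbf q'})+\|\gamma\|/n,$$

where the maximum is over the representatives. By (10) and the maximal inequality,

$$E\Theta\le c\sqrt{D\log(nk)}. \tag{11}$$

*Step 3: removing the denominator.* Fix $\mathbf f$, and write $u_{ij}=u_j(\mathbf x_i)$ and $s_i=s(\mathbf x_i)$. With independent standard Cauchy variables $\xi_{tj}$, define the random triple

$$q_i^t=\xi_{t0}+\sum_j\xi_{tj}u_{ij},\qquad t=1,2,3 .$$

It lies in $V_0^3$. By (1), $M_i=2s_i\zeta_i$, where each $\zeta_i$ is distributed as the largest absolute value of three independent standard Cauchy variables. Since $P(\zeta_i\le z)\le z^3$, the moments $\mu_1=E\zeta_i^{-1}$ and $\mu_2=E\zeta_i^{-2}$ are finite positive absolute constants.

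The matrix $U_{ij}=2u_{ij}/M_i$ has columns in $V_{\mathbf q}$, and

$$E_\xi(U_{ij})_+=\mu_1\rho_j(\mathbf x_i),\qquad \sum_j|U_{ij}|\le2/\zeta_i .$$

In particular $E_\xi\|U\|_\circ\le2\sqrt{n\mu_2}$. Consequently

$$\sum_{i,j}\gamma_iL_{ij}\rho_j(\mathbf x_i)=\frac{E_\xi W(U)}{\mu_1}\le\frac{2\sqrt{\mu_2}}{\mu_1}\sqrt n\;\Theta(\gamma).$$

The right side does not involve $\mathbf f$. Applying this to both $\gamma$ and $-\gamma$, and using (11), proves (8). □

**Proof of Lemma 2.** For (a), restrict $Y$ to two classes and apply (5). Predicting any other class cannot reduce the error.

For (b), let $m=\lfloor\log_2k\rfloor\ge3$. Assign to each class $j$ a word $\beta(j)\in\{0,1\}^m$, using every word. Choose $2m$ distinct classes $y(r,b)$, for $r\le m$ and $b\in\{0,1\}$, such that the word of $y(r,b)$ has $r$th bit $b$. The unit vectors and their complements provide such words. Set

$$l_{y(r,b),j}=I(\beta_r(j)\ne b),$$

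and give the remaining rows the standard costs. The diagonal is zero.

Restrict $Y$ to these $2m$ classes. An observation $(\mathbf x,y(r,b))$ is then a binary example with input $(\mathbf x,r)$ and label $b$. A rule $\phi$ acts as the binary classifier $\beta_r(\phi(\mathbf x))$, its cost is the binary error, and every binary classifier on the $Dm$ inputs arises in this way. Apply (5) with $N=Dm$. □

**Proof of Corollary 1.** Write $\hat f_j=b_j+h_j$. Centering the $b_j$ and the $h_j$ over $j$ leaves $\hat{\mathbf f}$ unchanged and does not increase the penalty. So we may assume $\sum_jb_j=0$ and $\sum_jh_j=0$. Comparison with $\mathbf f=0$ gives $\sum_j\|h_j\|^2\le2/\lambda$.

The tuple $\tilde f_j=b_j+\Pi h_j$ sums to zero, and its components lie in a fixed space of dimension at most $D$ containing the constants. By the reproducing property,

$$\sum_j|\hat f_j(\mathbf x)-\tilde f_j(\mathbf x)|\le\kappa(\mathbf x):=\sqrt{2k/\lambda}\;\|(I-\Pi)K(\mathbf x,\cdot)\| .$$

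The two hinge losses thus differ by at most $\kappa(\mathbf x)$. Since $s\ge1$, the two randomized rules differ by at most $2\kappa(\mathbf x)$ in $\ell_1$ norm. Hence, with $\Delta_n$ taken over the finite dimensional space,

$$R(\rho_{\hat{\mathbf f}})\le G_n(\hat{\mathbf f})+\Delta_n+\frac1n\sum_i\kappa(\mathbf x_i)+2E\kappa(X).$$

Take expectations, use $E\kappa(X)\le\sqrt{2k\tau/\lambda}$, and bound $EG_n(\hat{\mathbf f})$ as in (2). □

## APPENDIX B: ANALYSIS OF THE EXAMPLE IN SECTION 5

**Proof of Theorem 4(a).** The affine functions

$$u_j(\mathbf x)=\frac{x_j}\epsilon+\frac1k\Big(1-\sum_{l\le k}\frac{x_l}\epsilon\Big)$$

sum to one, and $u_j(X)=I(Y=j)$. The corresponding $\mathbf f^0$ has zero loss on every sample. So $G_n(\hat{\mathbf f})\le J_\lambda(\mathbf f^0)\le1/n$ for small $\lambda$. Apply Theorem 2 with $D=d+1$. □

**Proof of Theorem 4(b).** Let $n_j$ be the number of training examples in class $j$. By Chernoff's bound, with probability at least $1-2ke^{-n/(8k)}$ we have $n/(2k)\le n_j\le2n/k\le m$ for all $j$. Fix such a sample $(t_i,y_i)$, with the $t_i$ distinct. Below, $o(1)$ refers to $\epsilon\to0$. It may depend on the sample, but it is uniform in $\lambda$ and in the minimizer.

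*Optimality conditions.* Write $f_j(\mathbf x)=b_j+\mathbf w_j\cdot\mathbf x$. The trigonometric polynomial

$$Q_j(t)=\prod_{i:y_i=j}\{1-\cos(t-t_i)\}$$

has degree at most $m$. It vanishes at the points of class $j$ and is positive elsewhere. So $f_j=-aQ_j$ has zero loss in (6) for large $a$. By comparison with it, every minimizer has $\sum_j\|\mathbf w_j\|^2\le M^2$, where $M$ depends on neither $\epsilon$ nor $\lambda$.

Centering leaves the loss in (6) unchanged and does not increase the penalty. Thus a minimizer under the sum-to-zero constraint is also an unconstrained minimizer. The subgradient condition gives numbers $\alpha_{ij}\in[0,1]$, for $j\ne y_i$, that equal one whenever $f_{y_i}(\mathbf x_i)-f_j(\mathbf x_i)<2$, and that satisfy

$$n\lambda\mathbf w_j=\sum_ic_{ij}\mathbf x_i,\qquad\sum_ic_{ij}=0. \tag{12}$$

Here $c_{ij}=-\alpha_{ij}$ for $j\ne y_i$, and $c_{iy_i}=\sum_{j\ne y_i}\alpha_{ij}$.

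At the input generated by $(y,t)$ we have $f_j=\theta_j(t)+\epsilon w_{jy}$, where $\theta_j$ is a trigonometric polynomial of degree at most $m$. The norm bound and (12) give

$$|\epsilon w_{jy}|\le\eta:=\min\{\epsilon M,\ \epsilon^2k/\lambda\}.$$

*Correct predictions force near ties.* Let $J(t)$ be the set of labels $y$ for which $f_y$ is maximal at the input generated by $(y,t)$. The probability of a correct prediction is at most $E_T|J(T)|/k$. If $j,l\in J(t)$, then $|\theta_j(t)-\theta_l(t)|\le2\eta$.

Let $\omega(\delta)$ be the supremum of $P(|\theta(T)|\le\delta)$ over trigonometric polynomials of degree at most $m$ with $\|\theta\|_\infty=1$. These form a compact set and each has finitely many zeros, so $\omega(\delta)\to0$ as $\delta\to0$. Outside a set of $t$ of probability at most $k^2\omega(2\sqrt\epsilon)=o(1)$, the set $J=J(t)$ therefore satisfies

$$\|\theta_j-\theta_l\|_\infty\le\eta/\sqrt\epsilon\qquad\text{for all }j,l\in J. \tag{13}$$

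*Few classes can be nearly tied.* Let $J$ satisfy (13), and take distinct $j,l\in J$. For small $\epsilon$ we have $|f_j-f_l|\le M\sqrt\epsilon+2M\epsilon<2$ at all training points. So $\alpha_{il}=1$ whenever $y_i=j$. This holds for every pair in $J$, and hence

$$c_{ij}-c_{il}\ge\begin{cases}|J|&\text{if }y_i=j,\\-k&\text{if }y_i=l,\\-1&\text{otherwise.}\end{cases} \tag{14}$$

Let $\varphi(t)=(m+1)^{-2}|\sum_{r=0}^me^{\mathrm irt}|^2$ be the normalized Fejér kernel. It is nonnegative, of degree $m$, with $\varphi(0)=1$ and mean $1/(m+1)$. Put

$$q_j(t)=\sum_{i:y_i=j}\varphi(t-t_i),\qquad \Sigma_{jl}=\sum_{i:y_i=l}q_j(t_i),\qquad \Sigma=\sum_{i\ne i'}\varphi(t_i-t_{i'}).$$

By (12), the sum $\sum_i(c_{ij}-c_{il})q_j(t_i)$ equals $n\lambda$ times the inner product of the nonconstant coefficients of $\theta_j-\theta_l$ and of $q_j$. It is $o(1)$, by (13) and the bound $\lambda\eta/\sqrt\epsilon\le k\epsilon^{3/2}$. Since $q_j(t_i)\ge1$ when $y_i=j$, (14) yields

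$$|J|\,n_j\le\sum_{l'\ne j}\Sigma_{jl'}+(k-1)\Sigma_{jl}+o(1).$$

Sum this over the ordered pairs $j\ne l$ in $J$, and use $n_j\ge n/(2k)$ and $\sum_{j\ne l}\Sigma_{jl}\le\Sigma$. We obtain

$$|J|^2(|J|-1)\frac n{2k}\le2k\Sigma+o(1).$$

Thus $|J|\le1+(4k^2\Sigma/n)^{1/3}+o(1)$, which is also true when $|J|\le1$. It follows that

$$\limsup_{\epsilon\to0}A_\epsilon\le\frac1k+\Big(\frac{4\Sigma}{kn}\Big)^{1/3}.$$

Finally, $E\Sigma\le n^2/m$ and $A_\epsilon\le1$. The reverse Fatou lemma and Jensen's inequality complete the proof. □
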